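# A Short Proof of a Corrected Convergence Bound for Budget Pacing

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the convergence theorem of Hajiaghayi and Springer for a feedback algorithm that paces an advertising budget against a hidden cost function $Cb^k$, with $0<k<2$. As printed, the theorem is false for every $k\neq1$. Its constant ignores the initial bid, and it misses a factor that grows as the campaign ends. We restore these two factors, show that both are necessary, and prove the resulting bound with the original rate $|1-k|^t$. The proof uses an exact recursion, Bernoulli's inequality and one telescoping sum, with no linearization or fixed point theorem. For a good initial bid, it recovers the printed inequality with its original constant on the first half of a long campaign.

## 1 Introduction

An advertiser in a real-time bidding market must spread a fixed budget over a campaign without knowing what a given bid will cost. A simple remedy is to rescale the bid after each period by the ratio of desired to observed spending. Such a rule should meet two objectives:

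- **Settle quickly:** the bid should soon be close to the value that spends the remaining budget evenly.
- **Stay in the campaign:** early errors should not exhaust the budget.

Hajiaghayi and Springer [1] analyze this rule. Their main result [1, Theorem 3.4] is an explicit geometric bound on the distance to the stable bid, together with a convergence time. That statement has counterexamples, one of them at the parameters of their own simulations, so it cannot be proved verbatim. We prove a corrected statement by an elementary argument.

### 1.1 Main Ideas

We measure error as the ratio between the current cost and the current target spend, and split each period into two steps. Paying the cost moves the target. This multiplies the relative gap by the factor by which the remaining time or the remaining money shrinks, whichever is larger. Updating the bid then raises the ratio to the power $|1-k|$. Both steps are exact. Informally, our results are:

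- A bound on the relative error for every initial bid and campaign length, valid while money remains (Theorem 3.1).
- The corrected distance and convergence time bounds, with a guarantee against early exit (Theorem 3.3). The printed bounds follow under an explicit condition (Corollary 3.4).
- A lower bound showing that neither correction can be dropped (Theorem 3.5).

Section 2 states the problem and reviews earlier work. Section 3 contains the analysis, and Section 4 gives a counterexample that can be checked by hand. Two supplementary proofs, on which the main theorem does not depend, are in the appendix.

## 2 Background and Related Work

We first fix the model and the claim under study, and then discuss the closest results.

### 2.1 Problem Statement

We follow the indexing of Algorithm 1 in [1]. A budget $B>0$ is spent over periods $t=0,\dots,T$, where $T\ge1$. The bid $b_t>0$ costs $c_t=Cb_t^k$, where $C>0$ and $L:=|1-k|<1$. At the start of period $t$, the remaining time, remaining budget and target spend are

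$$n_t=T+1-t,\qquad R_t=B-\sum_{i<t}c_i,\qquad r_t=\frac{R_t}{n_t}.$$

The run *reaches* period $t$ if $R_t>0$. Starting from any $b_0>0$, the algorithm sets

$$b_{t+1}=\frac{r_{t+1}}{c_t}\,b_t \tag{1}$$

as long as $t<T$ and $R_{t+1}>0$. The *stable bid* of period $t$, defined in [1, (3.3.1)], is $b_t^*=(r_t/C)^{1/k}$. For a tolerance $\epsilon>0$, the *convergence time* $t^*$ is the first period from which $|b_t-b_t^*|\le\epsilon$ holds through period $T$.

With $\gamma=CT/B$, the claims of [1, Theorem 3.4] are

$$|b_t-b_t^*|\le\gamma^{-1/k}KL^t,\qquad\text{where } K:=\frac{L^{1/k-1}}{1-L}, \tag{HS1}$$

$$t^*\le\frac{k-1}{k}+\frac{\ln\big(\epsilon\gamma^{1/k}(1-L)\big)}{\ln L}=\frac{\ln(\epsilon\gamma^{1/k}/K)}{\ln L}. \tag{HS2}$$

### 2.2 Related Work

The closest work is that of Hajiaghayi and Springer [1], to whom the model, the stable bid and the rate $|1-k|$ are due. They linearize (1) at the stable bid, estimate $|b_1-b_0|$ by differentiation, and apply Banach's fixed point theorem. However, $|1-k|$ is only an approximate slope at one point, and it is not a Lipschitz constant: for $k\ne1$ the slope is unbounded near zero. The map being iterated also changes in every period. We know of no other proof and no earlier correction, and we use none of their lemmas.

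Lee et al. [2] earlier proposed a similar feedback rule, applied to the fraction of auctions entered. Borgs et al. [3] prove convergence of spending-based updates in perturbed first-price auctions. Afiouni and Kroer extend that analysis to general mechanisms [4], and they treat second-price markets in [5]. These convergence results concern equilibria among many bidders. Here there is one bidder, whose target moves with its own past spending.

Measuring distance by the logarithm of a ratio is the one-dimensional case of Thompson's metric [6]. It is classical that $x\mapsto x^a$ scales this distance by $|a|$. That fact would settle the problem for a fixed target, and our addition is the exact treatment of the moving one. The telescoping step below is a standard device of discrete Gronwall type.

## 3 Optimal Bidding

In this section, we derive the error recursion and deduce the convergence bounds from it. The only named result we use is Bernoulli's inequality: for $x>-1$, we have $(1+x)^a\le1+ax$ if $0\le a\le1$, and $(1+x)^a\ge1+ax$ if $a\ge1$.

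### 3.1 Pacing Algorithm

Each step of a period has its own identity. For the payment, $R_{t+1}=R_t-c_t$ gives

$$n_{t+1}(r_{t+1}-c_t)=n_t(r_t-c_t),\qquad\text{equivalently}\qquad r_{t+1}-r_t=\frac{r_t-c_t}{n_{t+1}}. \tag{2}$$

For the update, (1) gives $c_{t+1}=c_t(r_{t+1}/c_t)^k$, that is,

$$\frac{c_{t+1}}{r_{t+1}}=\Big(\frac{c_t}{r_{t+1}}\Big)^{1-k}. \tag{3}$$

Define the bid ratio, the relative gap and the horizon factor by

$$\rho_t=\max\Big\{\frac{b_t}{b_t^*},\frac{b_t^*}{b_t}\Big\},\qquad g_t=\rho_t^k-1=\frac{|c_t-r_t|}{\min\{c_t,r_t\}},\qquad h_t=\frac{T+1}{T+1-t}.$$

We write $\rho=\rho_0$. Note that $h_t\le2$ for $t\le T/2$.

### 3.2 Linear Cost Function

As a warm-up, let $k=1$ and $c_0<B$. Then (3) gives $c_1=r_1$, and by (2) and (3) neither quantity changes again. The bid is therefore stable after one update. From now on we assume $0<L<1$.

### 3.3 General Cost Function

Our first bound places no condition on the initial bid or on the length of the campaign.

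**Theorem 3.1.** *At every period $t$ that the run reaches,*

$$L^t\ln\rho\;\le\;\Big|\ln\frac{b_t}{b_t^*}\Big|\;\le\;h_t\,\frac{B}{R_t}\,L^t\ln\rho.$$

Thus, while half of the time and half of the money remain, the logarithmic error equals $L^t\ln\rho$ to within a factor of four. The theorem follows from an exact recursion.

**Lemma 3.2.** *If the run reaches period $t+1$, then*

$$1+g_{t+1}=(1+\mu_tg_t)^L,\qquad\text{where}\quad \mu_t=\max\Big\{\frac{n_t}{n_{t+1}},\frac{R_t}{R_{t+1}}\Big\}=\frac{n_t}{n_{t+1}}\max\Big\{1,\frac{r_t}{r_{t+1}}\Big\}.$$

*Proof.* If $c_t\le r_t$, then $r_{t+1}\ge r_t$, so $\mu_t=n_t/n_{t+1}$. Dividing the first identity in (2) by $n_{t+1}c_t$ gives $r_{t+1}/c_t=1+\mu_tg_t$.

If $c_t\ge r_t$, then $r_{t+1}\le r_t$, so $\mu_t=R_t/R_{t+1}$. Dividing the same identity by $R_{t+1}$ gives $c_t/r_{t+1}=1+\mu_tg_t$.

In both cases (3) finishes the proof. ∎

*Proof of Theorem 3.1.* Since $L<1\le\mu_t$, the lemma and Bernoulli's inequality give

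$$g_{t+1}\le L\mu_tg_t\qquad\text{and}\qquad(1+g_t)^L\le1+g_{t+1}\le(1+g_t)^{L\mu_t}.$$

Put $\lambda_t=L^t\mu_0\cdots\mu_{t-1}$, with $\lambda_0=1$. Iterating yields

$$g_t\le\lambda_tg_0\qquad\text{and}\qquad\rho^{L^t}\le\rho_t\le\rho^{\lambda_t}. \tag{4}$$

Finally, $\mu_s\le\frac{n_s}{n_{s+1}}\cdot\frac{R_s}{R_{s+1}}$, and multiplying over $s<t$ gives $\lambda_t\le L^th_tB/R_t$. ∎

If $k<1$ and $b_0\le b_0^*$, then (2) and (3) give $c_t\le r_t\le r_{t+1}$ for all $t<T$, by induction. In this case the run always reaches $T$, and the factor $B/R_t$ can be omitted.

### 3.4 Convergence Time Bound

We now prove the corrected form of [1, Theorem 3.4]. Its bounds depend only on the initial data.

**Theorem 3.3.** *Let $0<|1-k|<1$ and $b_0>0$. Suppose that*

$$\delta:=\frac{4\rho^k}{(1-L)^4\,T}<1,\qquad\text{and put}\qquad A:=\frac{\rho-1}{1-\delta}.$$

*Then the run reaches period $T$, and for all $0\le t\le T$,*

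$$|b_t-b_t^*|\le\gamma^{-1/k}A\,h_t\,L^t. \tag{5}$$

*Moreover, if $\rho>1$, then*

$$t^*\le\tau:=\max\Big\{0,\Big\lceil\frac{\ln\big(\epsilon\gamma^{1/k}/(2A)\big)}{\ln L}\Big\rceil\Big\} \tag{6}$$

*provided that $\tau\le T/2$.*

For each fixed initial ratio $\rho$, the hypothesis holds in all sufficiently long campaigns. Given (4), what remains is to show that the target barely moves.

*Proof.* Put $\eta=2/((1-L)^3T)$. Then $\eta(1+g_0)=(1-L)\delta/2$, so

$$L+\eta<1-\eta g_0\qquad\text{and}\qquad L+2\eta<1. \tag{7}$$

We use two elementary facts:

$$\frac{m}{m-s}\le s+1\quad\text{for integers }0\le s<m,\qquad\quad\sum_{j\ge1}j^2L^{j-1}=\frac{1+L}{(1-L)^3}\le\eta T. \tag{8}$$

For integers $1\le j\le m$, they imply

$$L^j\,\frac{m+1}{m+1-j}\le L^j\Big(1+\frac{j^2}{m}\Big)\le L+\frac{\eta T}{m}. \tag{9}$$

*The target.* Let $p_t=\prod_{s<t}(1-g_s/n_{s+1})$. We show by induction that the run reaches $t$ and that $p_s\ge1-\eta g_0>0$ for all $s\le t$. This is clear for $t=0$, so assume it for $t$.

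By (2), $|r_{s+1}/r_s-1|\le g_s/n_{s+1}$. Hence, for $s<t$, the ratio $r_{s+1}/r_s$ lies between the positive number $1-g_s/n_{s+1}$ and its reciprocal. Multiplying these bounds, and using the second formula for $\mu_s$, we get

$$p_s\le\frac{r_s}{r_0}\le\frac1{p_s}\qquad\text{and}\qquad\lambda_s\le\frac{L^sh_s}{p_s}\qquad(s\le t). \tag{10}$$

By (4), it follows that $p_sg_s\le g_0L^sh_s$. If $t<T$, telescoping and (8) give

$$1-p_{t+1}=\sum_{s=0}^t\frac{p_sg_s}{T-s}\le\frac{g_0}{T}\sum_{s=0}^tL^s\,\frac{T+1}{T+1-s}\cdot\frac{T}{T-s}\le\frac{g_0}{T}\sum_{s\ge0}(s+1)^2L^s\le\eta g_0.$$

Also $r_{t+1}\ge r_tp_{t+1}/p_t>0$ by (2). This completes the induction, and (10) holds for all $s\le T$.

*The distance.* For $t\ge1$, inequality (9) with $m=T$ and (7) give $L^th_t\le L+\eta<p_t$. Thus $\lambda_t\le1$ for every $t$. By (4), Bernoulli's inequality and (10),

$$|b_t-b_t^*|\le b_t^*(\rho^{\lambda_t}-1)\le b_t^*\lambda_t(\rho-1)\le\frac{b_0^*(\rho-1)L^th_t}{p_t^{1+1/k}}.$$

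Since $1-L\le\min\{1,k\}$, Bernoulli's inequality also gives

$$p_t^{1+1/k}\ge1-\Big(1+\frac1k\Big)\frac{(1-L)\delta}{2}\ge1-\delta. \tag{11}$$

Together with $b_0^*\le\gamma^{-1/k}$, this proves (5).

*The time.* Apply (9) with $m=T-\tau\ge T/2$. Its right side is then below $1$ by (7), so $L^th_t\le L^\tau h_\tau\le2L^\tau$ for $\tau\le t\le T$. By (5), the error in each of these periods is at most $2A\gamma^{-1/k}L^\tau\le\epsilon$. ∎

Before rounding, (6) differs from (HS2) by $\ln(2A/K)/\ln(1/L)$, which does not depend on $\epsilon$. When the initial bid is good, the printed constants themselves are valid.

**Corollary 3.4.** *In Theorem 3.3, suppose that $2A\le K$. Then (HS1) holds for all $t\le T/2$. Also, (HS2) holds with its right side rounded up, whenever that integer lies in $[0,T/2]$. For every $k$, it suffices that $\rho\le7/6$ and $\delta\le1/2$.*

The first two assertions are immediate from (5) and (6). The last holds because $K>2/3$ (Appendix A.1).

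The hypothesis on $\delta$ serves only to rule out early exit and to give a good constant. Without it, (5) still holds at every period reached, with $A$ replaced by some constant depending only on $k$ and $\rho$. For $\delta\le1/2$, take $2(\rho-1)$. For $\delta>1/2$, the length $T$ is bounded in terms of $k$ and $\rho$. The proof of Theorem 3.1 gives $\max\{c_t,r_t\}\le r_t(1+g_t)\le(T+1)B\rho^k$, so the bounded quantity $\rho\,(T^2+T)^{1/k}L^{-T}$ suffices.

### 3.5 Loss of Uniformity

The next theorem, proved in Appendix A.2, shows that the uniform constant $K$ of (HS1) cannot be kept.

**Theorem 3.5.** *Under the hypotheses of Theorem 3.3, for all $0\le t\le T$,*

$$|b_t-b_t^*|\ge(1-\delta)\,b_0^*\,\frac{\ln\rho}{\rho_t}\,h_t\,L^t.$$

Fix $k\ne1$ and $\rho>1$, and let $T\to\infty$. Then $\delta\to0$ and $b_0^*\gamma^{1/k}\to1$, and we draw two conclusions.

- **The horizon factor is necessary.** Since $\rho_t\le\rho$, the error has order $\gamma^{-1/k}h_tL^t$ throughout the campaign. As $h_T=T+1$, (HS1) fails at $t=T$ for all large $T$.
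- **The constant must depend on the initial bid, even for $t\ll T$.** For fixed $t$, (4) and (10) give $\rho_t\to\rho^{L^t}$, which is close to $1$ when $t$ is large. Hence no constant below $\ln\rho$ can take the place of $K$.

When $b_0>b_0^*$, the error at $t=0$ is exactly $(\rho-1)b_0^*$, so $A$ is asymptotically optimal. If in addition $\rho^k\ge T+1$, then the first period exhausts the budget. The condition $\delta<1$ for avoiding early exit is therefore optimal for overbids, up to a factor depending only on $k$.

## 4 Numerical Example

Take $B=50000$, $T=1000$, $C=1$ and $k=1/2$, as in [1, Section 5.1]. Let $b_0=1$, which is the initial bid suggested in [1] for 50 auctions per period. Here $K=1$, and (HS1) asserts that $|b_t-b_t^*|\le2500\cdot2^{-t}$.

We have $c_0=1$ and $b_1=r_1=49.999$, while $b_1^*=49.999^2>2499$. Therefore

$$|b_1-b_1^*|>2449>1250.$$

This contradicts (HS1). It also contradicts (HS2), which gives $t^*\le1$ for $\epsilon=1250$.

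Reading the stable bid as a single number $b^*$ does not help. By the observation at the end of Section 3.3, $r_t\ge r_0>49$, so $b_{t+1}>49\sqrt{b_t}$. This gives $b_2>343$, $b_3>900$ and $b_4>1470$, and hence $b_4-b_1>1420$. For any fixed $b^*$, however, (HS1) would force $b_4-b_1\le1250+156.25$. The spending cap of 100 used in the simulations of [1] is inactive in these periods, because $c_t\le r_t\le B/997$.

## 5 Conclusion

The error of the pacing rule obeys the exact recursion $1+g_{t+1}=(1+\mu_tg_t)^{|1-k|}$. This confirms the rate identified by Hajiaghayi and Springer over the whole range $0<k<2$. Their constant must be replaced by one that depends on the initial bid, multiplied by $(T+1)/(T+1-t)$. Our analysis concerns monomial costs, and we have not optimized the power of $1-L$ in $\delta$.

## A Omitted Proofs

### A.1 Proof that $K>2/3$

If $k>1$, the exponent $1/k-1$ is negative, so $K>1$. If $k<1$, then $1/k-1=L+L^2/(1-L)$. From $\ln L\ge-(1-L)/L$ we get $L^{L^2/(1-L)}\ge e^{-L}\ge1-L$. Hence $K\ge L^L\ge e^{-1/e}>2/3$. ∎

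### A.2 Proof of Theorem 3.5

Fix $s<T$, and write $m=n_{s+1}$, $g=g_s$ and $z=(1+1/m)g$. Then

$$\ln(1+z)-\ln(1+g)\ge\frac{z-g}{1+z}\ge\frac{\ln(1+g)}{m(1+z)}\ge\frac{1-z}{m}\ln(1+g).$$

We have $1+(1-z)/m=(1+1/m)(1-g/m)$ and $z\le\mu_sg$. Lemma 3.2 therefore gives

$$\ln\rho_{s+1}\ge L\,\frac{n_s}{n_{s+1}}\Big(1-\frac{g_s}{n_{s+1}}\Big)\ln\rho_s.$$

The factors $1-g_s/n_{s+1}$ are positive by the proof of Theorem 3.3, so iterating yields $\ln\rho_t\ge L^th_tp_t\ln\rho$. By (10), $b_t^*\ge b_0^*p_t^{1/k}$. Thus

$$|b_t-b_t^*|=\min\{b_t,b_t^*\}\,(\rho_t-1)\ge\frac{b_t^*}{\rho_t}\ln\rho_t\ge p_t^{1+1/k}\,b_0^*\,\frac{\ln\rho}{\rho_t}\,h_t\,L^t,$$

and (11) completes the proof. ∎
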